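\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\wt}{\widetilde}
\newcommand{\usig}{\underline{\sigma}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rev}{rev}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}

\title{Sharp backward error bounds for simultaneous deflation of zero and infinite eigenvalues of matrix polynomials}
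\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \texttt{KVADeig} algorithm of Drma\v{c} and \v{S}ain Glibi\'{c} for the quadratic eigenvalue problem makes rank decisions at zero and at infinity separately, and then enforces both. We determine the worst case cost of combining such decisions. Let $P$ be a complex matrix polynomial of grade $d$ and norm one. Suppose that $\ell_0$ deflation steps at zero and $\ell_\infty$ steps at infinity are justified by two separate perturbations of norm at most $\varepsilon$, and that $L=\ell_0+\ell_\infty-d\geq1$. Then all steps are justified by one perturbation of norm $O(\varepsilon^{1/L})$. If $P$ is square and at distance $\delta>0$ from the singular polynomials, norm $O(\varepsilon/\delta^{L-1})$ suffices as well. The constants are explicit and independent of the matrix dimensions, and both exponents are optimal for all $d$, $\ell_0$, $\ell_\infty$. The same holds for any two or more distinct eigenvalues, with constants that depend on their positions. The proof constructs a nearby block Toeplitz matrix with an exact null space from an approximate one, and needs no gap in the singular values. We also give a quadratic problem with entries $0,\pm1$ on which the deflation rule of \texttt{KVADeig}, with exact arithmetic and ranks decided by singular values, turns two well conditioned finite eigenvalues into infinite ones.
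\end{abstract}

\section{Introduction}

We study the backward error of removing the zero and the infinite eigenvalues from the $n\times n$ quadratic eigenvalue problem
\begin{equation}\label{eq:qep}
Q(\lambda)x=(\lambda^2M+\lambda C+K)x=\mathbf{0},\qquad M,C,K\in\C^{n\times n},
\end{equation}
and from its analogues of other degrees. Such a deflation precedes the QZ iterations, and it rests on decisions about numerical ranks.

The \texttt{quadeig} algorithm \cite{HMT} takes one step at each end of the spectrum. It decides the rank of $K$ and the rank of $M$, and the two decisions cannot be in conflict because they concern different matrices. The \texttt{KVADeig} algorithm \cite{DSG} continues with further steps of Van Dooren's staircase reduction \cite{VD}. It determines the sizes of the first two steps at both ends from the original coefficients, and deflates all zero eigenvalues. The sizes found at infinity are then \emph{forwarded} to the reduction of the remaining pencil, where they replace the rank decisions \cite[\S6.1, cases 3.2 and 3.3]{DSG}.

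Each of the two groups of decisions is correct for some polynomial near $Q$. Forwarding presumes that \emph{one} nearby polynomial serves both. This is plausible, since no two points are farther apart than $0$ and $\infty$. The following example shows that it can be far from true.

\begin{example}\label{ex:main}
Let $U$ be the strictly upper triangular $60\times60$ matrix with all entries above the diagonal equal to one, and let
\begin{equation}\label{eq:example}
Q(\lambda)=\diag\bigl(\lambda^2\Id+(1-\lambda^2)U,\ \lambda^2,\ \lambda^2-1\bigr).
\end{equation}
The eigenvalues are $1$, $-1$, and zero with multiplicity $122$. The matrix $M=\diag(\Id-U,1,1)$ has one singular value that is at most $2^{-58}$, and the others are at least $1/2$. Hence its numerical rank is not in doubt, and since $C=\mathbf 0$, two steps at infinity reveal two infinite eigenvalues. The staircase at zero is equally unambiguous, and it removes all $122$ zeros. What remains is a $2\times2$ pencil with the eigenvalues $\pm1$, from which the two forwarded infinite eigenvalues must now be deflated. Thus $\pm1$ are lost, although no relative perturbation of $Q$ below $9\cdot10^{-5}$ moves them by more than $10^{-2}$. The details are in \S\ref{ss:case}. \hfill$\diamond$
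\end{example}

This raises the question that we answer here. \emph{If two deflations are separately backward stable, what is the backward error of performing both?} The answer is governed by the number
\[
L=(\text{total number of deflation steps})-(\text{grade of the polynomial}).
\]
Let $L\geq1$, and let each deflation have relative backward error at most $\varepsilon$. Then the joint backward error is $O(\varepsilon^{1/L})$ for every matrix polynomial, rectangular and singular ones included. For a regular polynomial at relative distance $\delta$ from the singular ones, it is also $O(\varepsilon/\delta^{L-1})$ (Theorem \ref{thm:main}). The constants do not depend on the matrix dimensions or on the number of eigenvalues removed in a step. Both bounds are attained up to constants (Theorem \ref{thm:sharp}). For (\ref{eq:qep}), this means that three steps can always be combined at the cost $O(\varepsilon)$, while two steps at each end can cost $\sqrt\varepsilon$. We prove the results for any two or more distinct points of $\C\cup\{\infty\}$, so that they also describe how the backward errors of several computed eigenvalues combine.

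Backward error analyses of polynomial eigenproblems are of two kinds. A local analysis finds one perturbation for each eigenpair; see \cite{Tisseur} and, recently, \cite{Perez}. A global analysis finds one perturbation for the entire output of a single reduction of a linearization \cite{VDD,DLPV}. Neither covers decisions that come from different reductions. The distance to pencils and polynomials with several specified eigenvalues has been characterized by singular value optimization in \cite{KMNT,KM}, for perturbations of one coefficient and under nondegeneracy assumptions; see \cite{NP26} for a survey of such nearness problems. We compare a distance of this type, with all coefficients perturbed and the Jordan structures prescribed, to the distances for the individual eigenvalues. Since the sets involved are algebraic, the {\L}ojasiewicz inequality \cite{BM} gives some H\"older bound. However, it does not identify the exponent, and both its exponent and its constant may depend on the dimensions. We know of no earlier bound that is sharp or free of the dimensions.

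Our main tool, Theorem \ref{thm:toeplitz}, concerns block Toeplitz matrices. Their singular values are known to give lower bounds for the distance to singularity \cite{BHM}. The related upper bounds for controllability matrices \cite{BL} and Sylvester matrices \cite{EGL} exploit a gap between consecutive singular values. Locating a gap by the pigeonhole principle would make the exponent depend on the dimensions. We avoid this by truncating a whole sequence of Toeplitz matrices at geometrically decreasing thresholds.

\subsection{Outline of the paper}
In \S\ref{s:prelim} we review the description of the Jordan structure by difference equations, and fix the norms. In \S\ref{s:toeplitz} we show how to turn an approximate null space of a block Toeplitz matrix into an exact one. The backward error bounds are derived in \S\ref{s:main}, and their optimality is proved in \S\ref{s:sharp}. In \S\ref{s:qep} we return to the quadratic problem and to Example \ref{ex:main}. Concluding remarks are in \S\ref{s:conclusion}.

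\section{Jordan structure and block Toeplitz matrices}\label{s:prelim}

Let $P(\lambda)=\sum_{j=0}^d\lambda^jA_j$, $A_j\in\C^{m\times n}$, have grade $d\geq1$, where $A_d=\mathbf 0$ is allowed. Put $\rev P(\lambda)=\lambda^dP(1/\lambda)$. We use the norm
\begin{equation}\label{eq:norm}
\|P\|=\Bigl\|\Bigl(\tbinom d0^{-1/2}A_0,\ \tbinom d1^{-1/2}A_1,\ \ldots,\ \tbinom dd^{-1/2}A_d\Bigr)\Bigr\|_2 ;
\end{equation}
for instance, $\|Q\|=\|(K,\ C/\sqrt2,\ M)\|_2$. It is equivalent to $\max_j\|A_j\|_2$ with constants that depend only on $d$, and
\begin{equation}\label{eq:eval}
\|P(\lambda)\|_2\leq(1+|\lambda|^2)^{d/2}\|P\|.
\end{equation}
For square $P$, let $\delta(P)$ be the distance in this norm from $P$ to the set of polynomials of grade $d$ whose determinant vanishes identically.

\subsection{The structure revealed by the staircase}
For $\mu\in\C$ and $i\geq0$, let $\nu_i(P,\mu)$ be the dimension of the space of vector polynomials $x(w)$ of degree less than $i$ that satisfy $P(\mu+w)x(w)\equiv\mathbf 0\bmod w^i$. Put $\nu_i(P,\infty)=\nu_i(\rev P,0)$. If $P$ is regular, with Jordan blocks of sizes $m_1,m_2,\ldots$ at $\mu$, then
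\begin{equation}\label{eq:weyr}
\nu_i(P,\mu)=\sum_k\min(i,m_k)=s_1+\cdots+s_i,
\end{equation}
where $s_j$ is the number of eigenvalues removed in the $j$th step of the staircase reduction at $\mu$; see \cite{VD,GLR}. Thus, $\ell$ deflation steps amount to the assertion of lower bounds for $\nu_1,\ldots,\nu_\ell$.

It is convenient to represent Jordan chains by solutions of a difference equation, as in \cite{GLR}. Let $S$ be the shift $(Sv)_k=v_{k+1}$ on sequences $v=(v_k)_{k\geq0}$ in $\C^n$, and for $\mu\in\C$ put
\[
\KK_i(P,\mu)=\Bigl\{v:\ (S-\mu)^iv=\mathbf 0,\ \ \sum_{j=0}^dA_jv_{k+j}=\mathbf 0\ \text{ for all }k\geq0\Bigr\}.
\]
Put $\KK_i(P,\infty)=\KK_i(\rev P,0)$. These spaces are invariant under $S$, they increase with $i$, and
\begin{equation}\label{eq:dimK}
\dim\KK_i(P,\mu)=\nu_i(P,\mu).
\end{equation}
Indeed, a sequence with $(S-\mu)^iv=\mathbf 0$ is freely parametrized by the vectors $x_r=((S-\mu)^rv)_0$, $0\leq r<i$. Expanding $P(S)$ in powers of $S-\mu$ turns the difference equation into the congruence above, with $x(w)=\sum_rx_{i-1-r}w^r$.

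\subsection{Weighted block Toeplitz matrices}
Let $\HH_i$ be the space of finite sequences $v=(v_0,\ldots,v_i)$ in $\C^n$, with the Hilbert norm $\|v\|^2=\sum_k\binom ik\|v_k\|_2^2$. Adjoints, orthogonal projectors and singular values will refer to these norms. Define $\alpha,\beta:\HH_i\to\HH_{i-1}$ by
\[
\alpha v=(v_0,\ldots,v_{i-1}),\qquad\beta v=(v_1,\ldots,v_i).
\]
We use the same letters for all $i\geq1$ and for sequences in $\C^m$. Clearly $\alpha\beta=\beta\alpha$. Moreover,
\begin{equation}\label{eq:shift}
\alpha^*\alpha+\beta^*\beta=\Id\ \text{ on }\HH_i,\qquad
\alpha\alpha^*+\beta\beta^*=\frac{i+1}{i}\,\Id\ \text{ on }\HH_{i-1}.
\end{equation}
The first identity is Pascal's rule. The second one follows from $(\alpha^*u)_k=\frac{i-k}{i}u_k$ and $(\beta^*u)_{k+1}=\frac{k+1}{i}u_k$. These are the relations of Arveson's shift \cite{Arveson} in two variables, and they are the reason for the binomial weights.

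For $i\geq d$, let $T_i(P)$ be the block Toeplitz matrix with $i-d+1$ block rows given by
\[
(T_i(P)v)_k=\sum_{j=0}^dA_jv_{k+j},\qquad k=0,\ldots,i-d.
\]
It maps $\HH_i$ to the analogous weighted space of sequences in $\C^m$. The map $P\mapsto T_d(P)$ identifies the polynomials of grade $d$ with the linear maps $\HH_d\to\C^m$, and $\|T_d(P)\|=\|P\|$. Write $T_i=T_i(P)$. For $i>d$ we have $\alpha T_i=T_{i-1}\alpha$ and $\beta T_i=T_{i-1}\beta$, so (\ref{eq:shift}) gives
\begin{equation}\label{eq:pyth}
\|T_iv\|^2=\|T_{i-1}\alpha v\|^2+\|T_{i-1}\beta v\|^2.
\end{equation}
By induction, $\|T_i(P)\|\leq\|P\|$ for all $i\geq d$.

\section{From approximate to exact null spaces}\label{s:toeplitz}

Suppose that $T_h(P)$ is small on a subspace $\WW\subseteq\HH_h$, where $h\geq d$. We want a nearby $\wt P$ such that the null space of $T_h(\wt P)$ contains a copy of $\WW$. The copy must keep the shift relations, because they encode the eigenvalues and the Jordan chains. We say that $\wt P$ \emph{realizes} $\WW$ if there is an injective linear map $\Psi:\WW\to\HH_h$ such that
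\begin{equation}\label{eq:realize}
T_h(\wt P)\Psi=\mathbf 0,\qquad\text{and}\qquad
\alpha\Psi v=\beta\Psi w\ \text{ whenever }v,w\in\WW,\ \alpha v=\beta w .
\end{equation}

\subsection{Almost invariant sequences of subspaces}

\begin{lemma}\label{lem:tower}
Let $\|P\|=1$ and $h\geq d$. Let $\BB_i\subseteq\HH_i$, $0\leq i\leq h$, be subspaces with orthogonal projectors $\Pi_i$, where $\BB_i=\HH_i$ for $i<d$. Suppose that, for some $\eta\geq 0$, we have $\|T_d(P)v\|\leq\eta\|v\|$ on $\BB_d$, and
\begin{equation}\label{eq:defect}
\|(\Id-\Pi_{i-1})\alpha v\|^2+\|(\Id-\Pi_{i-1})\beta v\|^2\leq\eta^2\|v\|^2,\qquad v\in\BB_i,\quad1\leq i\leq h.
\end{equation}
Then $\BB_h$ is realized by a polynomial $\wt P$ with $\|\wt P-P\|\leq10h^3\eta$.
\end{lemma}

If $10h^3\eta\geq1$, we may take $\wt P=\mathbf 0$ and $\Psi v=v$. So assume that $10h^3\eta<1$. The proof has two steps. We first correct the compressions of $\alpha$ and $\beta$ to the subspaces so that they commute exactly, and then read off $\Psi$ and $\wt P$.

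\subsubsection{The first step: commuting compressions}
Define $\alpha_i=\Pi_{i-1}\alpha|_{\BB_i}$ and $\beta_i=\Pi_{i-1}\beta|_{\BB_i}$, as maps $\BB_i\to\BB_{i-1}$, and put
\[
G=\begin{pmatrix}\alpha\\ \beta\end{pmatrix},\qquad
G_i=\begin{pmatrix}\alpha_i\\ \beta_i\end{pmatrix},\qquad
\rho_i=\sqrt{\frac{i+1}{i}}\leq\sqrt2 .
\]
By (\ref{eq:shift}), $G$ is an isometry. Together with (\ref{eq:defect}), this yields
\begin{equation}\label{eq:Gi}
\|G_i-G|_{\BB_i}\|\leq\eta,\qquad\|\Id-G_i^*G_i\|\leq\eta^2 .
\end{equation}
The second identity in (\ref{eq:shift}) shows that the block rows $(\beta_i,\ \pm\alpha_i)$ have norm at most $\rho_i$. For $i\geq2$, the relation $\alpha\beta=\beta\alpha$ gives
\[
\beta_{i-1}\alpha_i-\alpha_{i-1}\beta_i
=-\Pi_{i-2}\,(\beta,\ -\alpha)\begin{pmatrix}(\Id-\Pi_{i-1})\alpha\\ (\Id-\Pi_{i-1})\beta\end{pmatrix}\Big|_{\BB_i},
\]
and therefore
\begin{equation}\label{eq:comm}
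\|\beta_{i-1}\alpha_i-\alpha_{i-1}\beta_i\|\leq\sqrt2\,\eta .
\end{equation}

We construct maps $\wt\alpha_i,\wt\beta_i:\BB_i\to\BB_{i-1}$ from the top down, and write $\wt G_i$ for their block column. Set $\wt\alpha_h=\alpha_h$ and $\wt\beta_h=\beta_h$. For $i=h,h-1,\ldots,2$, set
\begin{equation}\label{eq:recursion}
\begin{aligned}
R_i&=\beta_{i-1}\wt\alpha_i-\alpha_{i-1}\wt\beta_i, &\qquad X_i&=R_i\,(G_i^*\wt G_i)^{-1},\\
\wt\alpha_{i-1}&=\alpha_{i-1}+X_i\beta_i^*, & \wt\beta_{i-1}&=\beta_{i-1}-X_i\alpha_i^* .
\end{aligned}
\end{equation}
The existence of the inverse is verified below. By construction,
\begin{equation}\label{eq:exact}
\wt\beta_{i-1}\wt\alpha_i-\wt\alpha_{i-1}\wt\beta_i=R_i-X_iG_i^*\wt G_i=\mathbf 0 .
\end{equation}

Let $\chi_i=\|X_i\|$ and $\chi_{h+1}=0$. From (\ref{eq:recursion}) and (\ref{eq:Gi}),
\begin{equation}\label{eq:Gtilde}
\|\wt G_i-G_i\|\leq\sqrt2\,\chi_{i+1},\qquad\|\Id-G_i^*\wt G_i\|\leq\eta^2+\sqrt2\,\chi_{i+1}.
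\end{equation}
For $2\leq i<h$, substitution gives
\[
R_i=(\beta_{i-1}\alpha_i-\alpha_{i-1}\beta_i)
+(\beta_{i-1},\ \alpha_{i-1})\begin{pmatrix}X_{i+1}&\mathbf 0\\ \mathbf 0&X_{i+1}\end{pmatrix}
\begin{pmatrix}\beta_{i+1}^*\\ \alpha_{i+1}^*\end{pmatrix}.
\]
For $i=h$ only the first term is present. Since $\rho_{i-1}\rho_{i+1}\leq i/(i-1)$, it follows from (\ref{eq:comm}) that
\begin{equation}\label{eq:Ri}
(i-1)\|R_i\|\leq\sqrt2\,(i-1)\eta+i\,\chi_{i+1},\qquad 2\leq i\leq h.
\end{equation}

We claim that $(i-1)\chi_i\leq\sqrt2\,h^2\eta$ for $2\leq i\leq h+1$, and argue by downward induction. Suppose that this holds for all indices greater than $i$. Then, for $i\leq j\leq h$,
\[
\|\Id-G_j^*\wt G_j\|\leq\eta^2+2h^2\eta\leq\frac1{2h}.
\]
Hence $X_j$ is well defined, and $\chi_j\leq(1-\frac1{2h})^{-1}\|R_j\|$. Iterating (\ref{eq:Ri}) and using $(1-\frac1{2h})^h\geq\frac12$, we obtain
\[
(i-1)\chi_i\leq2\sum_{j=i}^h\sqrt2\,(j-1)\eta\leq\sqrt2\,h^2\eta,
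\]
as claimed. By (\ref{eq:Gi}) and (\ref{eq:Gtilde}), we conclude that
\begin{equation}\label{eq:zeta}
\|\wt G_i-G|_{\BB_i}\|\leq\zeta\equiv3h^2\eta<\frac{3}{10h},\qquad1\leq i\leq h.
\end{equation}
In particular, every $\wt G_i$ is injective.

\subsubsection{The second step: the perturbed polynomial}
Define $\Psi_i:\BB_i\to\HH_i$ as follows. The $k$th entry of $\Psi_iv$ is the vector in $\BB_0=\C^n$ obtained by applying to $v$ a total of $k$ maps $\wt\beta$ and $i-k$ maps $\wt\alpha$, with the appropriate subscripts. By (\ref{eq:exact}), their order does not matter. Thus $\Psi_0=\Id$, and
\begin{equation}\label{eq:intertwine}
\alpha\Psi_i=\Psi_{i-1}\wt\alpha_i,\qquad\beta\Psi_i=\Psi_{i-1}\wt\beta_i .
\end{equation}
Equivalently, $G\Psi_i=(\Psi_{i-1}\oplus\Psi_{i-1})\wt G_i$. By induction, every $\Psi_i$ is injective.

Let $\omega_i$ be the norm of the map $v\mapsto\Psi_iv-v$ on $\BB_i$. Since $G$ is an isometry, (\ref{eq:zeta}) and (\ref{eq:intertwine}) give $\omega_i\leq(1+\zeta)\omega_{i-1}+\zeta$. As $\omega_0=0$ and $d\zeta<3/10$,
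\[
\omega_d\leq(1+\zeta)^d-1\leq\tfrac43d\zeta\leq4h^3\eta<\tfrac12 .
\]
Let $\wt\Pi$ be the orthogonal projector onto $\Psi_d\BB_d$, and define $\wt P$ by $T_d(\wt P)=T_d(P)(\Id-\wt\Pi)$. For $w=\Psi_dv$ we have $\|v\|\leq2\|w\|$ and $\|T_d(P)w\|\leq(\eta+\omega_d)\|v\|$. Hence
\[
\|\wt P-P\|=\|T_d(P)\wt\Pi\|\leq2(\eta+4h^3\eta)\leq10h^3\eta .
\]

It remains to check (\ref{eq:realize}) for $\Psi=\Psi_h$. The $k$th block of $T_h(\wt P)\Psi v$ is $T_d(\wt P)\alpha^{h-d-k}\beta^k\Psi v$. It vanishes because $\alpha^{h-d-k}\beta^k\Psi v\in\Psi_d\BB_d$, by (\ref{eq:intertwine}). Finally, if $v,w\in\BB_h$ and $\alpha v=\beta w$, then $\wt\alpha_hv=\wt\beta_hw$, because the maps at the top level were left unchanged. Now (\ref{eq:intertwine}) gives $\alpha\Psi v=\beta\Psi w$. This completes the proof of Lemma \ref{lem:tower}. \qed

\subsection{The choice of the subspaces}

\begin{theorem}\label{thm:toeplitz}
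Let $P$ be an $m\times n$ polynomial of grade $d$ with $\|P\|=1$. Let $L\geq1$ and $h=d+L-1$. Suppose that $\|T_h(P)v\|\leq\theta\|v\|$ for all $v$ in a subspace $\WW\subseteq\HH_h$.
\begin{itemize}
\item[(i)] $\WW$ is realized by some $\wt P$ with $\|\wt P-P\|\leq10h^3\,\theta^{1/L}$.
\item[(ii)] If $L\geq2$ and $\sigma$ is the smallest nonzero singular value of $T_{h-1}(P)$, then $\WW$ is realized by some $\wt P$ with $\|\wt P-P\|\leq10h^3\,\theta/\sigma$.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume that $\theta>0$. In both cases we apply Lemma \ref{lem:tower} with $\BB_h=\WW$.

(i) Put $\eta=\theta^{1/L}$ and $\tau_i=\eta^{i-d+1}$, so that $\tau_d=\eta$ and $\tau_h=\theta$. For $d\leq i<h$, let $\BB_i$ be spanned by the eigenvectors of $T_i^*T_i$ whose eigenvalues are at most $\tau_i^2$. Then $\|T_iv\|\leq\tau_i\|v\|$ on $\BB_i$ for $d\leq i\leq h$. For $d<i\leq h$ we also have
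\[
\|T_{i-1}u\|\geq\tau_{i-1}\|(\Id-\Pi_{i-1})u\|,\qquad u\in\HH_{i-1}.
\]
Apply this to $u=\alpha v$ and $u=\beta v$, where $v\in\BB_i$. By (\ref{eq:pyth}), the left hand side of (\ref{eq:defect}) is at most $(\tau_i/\tau_{i-1})^2\|v\|^2=\eta^2\|v\|^2$. For $i\leq d$ it is zero.

(ii) Take $\BB_i=\ker T_i$ for $d\leq i<h$. By (\ref{eq:pyth}), the left hand side of (\ref{eq:defect}) is zero for $i<h$, and at most $(\theta/\sigma)^2\|v\|^2$ for $i=h$. So we may take $\eta=\theta/\sigma$.
\end{proof}

\begin{remark}
With exact null spaces, the passage from one pair $(\alpha_i,\beta_i)$ to the next is a form of the duality of pencils studied in \cite{NP15}, which suggested the construction. What makes the approximate version work is that only the ratio $\tau_i/\tau_{i-1}$ enters the estimate. Singular values may therefore lie arbitrarily close to the thresholds, on either side.
\end{remark}

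For square $P$ and $k\geq1$, let $\usig_k(P)$ be the $kn$th singular value of the $kn\times(k+d)n$ matrix $T_{d+k-1}(P)$. Put $\usig_0(P)=1$.

\begin{corollary}\label{cor:sing}
If $P$ is square and $\|P\|=1$, then $\delta(P)\leq10(d+k-1)^3\,\usig_k(P)^{1/k}$ for all $k\geq1$.
\end{corollary}

\begin{proof}
Let $h=d+k-1$. There is a subspace $\WW\subseteq\HH_h$ of dimension $dn+1$ on which $\|T_h(P)v\|\leq\usig_k(P)\|v\|$. If $\wt P$ realizes $\WW$, then $T_h(\wt P)$ has rank less than $kn$. A left null vector $(y_0^T,\ldots,y_{k-1}^T)$ of this matrix satisfies $(\sum_j\lambda^jy_j)^T\wt P(\lambda)=\mathbf 0$, so $\wt P$ is singular. The bound is now Theorem \ref{thm:toeplitz}(i).
\end{proof}

\section{Backward error of simultaneous deflation}\label{s:main}

Fix $p\geq2$ distinct points $\mu_1,\ldots,\mu_p\in\C\cup\{\infty\}$ and numbers of steps $\ell_1,\ldots,\ell_p\geq1$. Put
\begin{equation}\label{eq:data}
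N=\ell_1+\cdots+\ell_p,\qquad L=N-d,\qquad h=N-1,\qquad c=10h^3,
\end{equation}
and assume that $L\geq1$. We think of $P_a$ as the polynomial for which the rank decisions made at $\mu_a$ are exact. We seek one polynomial $\wt P$ that supports all these decisions, in the sense that
\begin{equation}\label{eq:inherit}
\nu_i(\wt P,\mu_a)\geq\nu_i(P_a,\mu_a),\qquad i=1,\ldots,\ell_a,\quad a=1,\ldots,p .
\end{equation}

The positions of the points enter through one constant. The \emph{window} of a sequence $v$ at $\mu_a$ is
\[
[v]=(v_0,\ldots,v_h)\ \text{ if }\mu_a\neq\infty,\qquad[v]=(v_h,\ldots,v_0)\ \text{ if }\mu_a=\infty .
\]
Let $E_a\subseteq\C^N$ consist of the windows of the scalar sequences annihilated by $(S-\mu_a)^{\ell_a}$, or by $S^{\ell_a}$ if $\mu_a=\infty$. Then $\dim E_a=\ell_a$. Confluent Vandermonde matrices are nonsingular, so $\C^N=E_1\oplus\cdots\oplus E_p$. Let $V_a$ be an orthonormal basis of $E_a$, and put
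\[
\kappa=\sqrt p\,/\,\sigma_{\min}(V_1,\ldots,V_p),
\]
where $\C^N$ carries the binomial weights. For the two points $0$ and $\infty$, the subspaces are supported on the first and on the last coordinates, respectively, and $\kappa=\sqrt2$.

\begin{theorem}\label{thm:main}
Let $P,P_1,\ldots,P_p$ be complex $m\times n$ polynomials of grade $d$, with $\|P\|=1$ and $\|P_a-P\|\leq\varepsilon$ for all $a$. Let $L\geq1$, $c$ and $\kappa$ be as above.
\begin{itemize}
\item[(i)] There is a polynomial $\wt P$ of grade $d$ that satisfies (\ref{eq:inherit}) and
\[
\|\wt P-P\|\leq c\,(\kappa\varepsilon)^{1/L}.
\]
\item[(ii)] If $P$ is square and regular, there is a polynomial $\wt P$ of grade $d$ that satisfies (\ref{eq:inherit}) and
\[
\|\wt P-P\|\leq\frac{c\,\kappa\varepsilon}{\usig_{L-1}(P)}\leq\frac{c^L\kappa\varepsilon}{\delta(P)^{L-1}} .
\]
This $\wt P$ is regular if $\kappa\varepsilon<(\delta(P)/c)^L$.
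\end{itemize}
\end{theorem}

\begin{proof}
Let $\WW_a\subseteq\HH_h$ be the space of windows of the sequences in $\KK_{\ell_a}(P_a,\mu_a)$. Since $\ell_a\leq N$, such a sequence is determined by its window. We have $T_h(P_a)\WW_a=\{\mathbf 0\}$ and $\WW_a\subseteq E_a\otimes\C^n$. Hence the sum $\WW=\WW_1+\cdots+\WW_p$ is direct. For $w=\sum_aw_a$ with $w_a\in\WW_a$,
\[
\|T_h(P)w\|\leq\sum_a\|T_h(P-P_a)w_a\|\leq\varepsilon\sum_a\|w_a\|\leq\kappa\varepsilon\|w\| .
\]
Apply Theorem \ref{thm:toeplitz} with $\theta=\kappa\varepsilon$. Its first part gives the bound in (i), and also the bound in (ii) when $L=1$. For regular $P$ and $L\geq2$, Corollary \ref{cor:sing} gives $\usig_{L-1}(P)\geq(\delta(P)/c)^{L-1}>0$. So $\usig_{L-1}(P)$ is the smallest nonzero singular value of $T_{h-1}(P)$, and the second part gives the bounds in (ii). Under the last condition in (ii) we have $\|\wt P-P\|<\delta(P)$, so $\wt P$ is regular.

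It remains to show that every $\wt P$ that realizes $\WW$ satisfies (\ref{eq:inherit}). Let $\mu_a$ be finite and $v\in\KK_{\ell_a}(P_a,\mu_a)$. The sequence $Sv$ belongs to the same space, and $\alpha[Sv]=\beta[v]$. By (\ref{eq:realize}),
\begin{equation}\label{eq:chain}
(\Psi[Sv])_k=(\Psi[v])_{k+1},\qquad0\leq k<h.
\end{equation}
Define a sequence $\wt v$ by $\wt v_k=(\Psi[S^kv])_0$, $k\geq0$. The map $v\mapsto\wt v$ is linear and commutes with $S$. By (\ref{eq:chain}), $[\wt v]=\Psi[v]$, so this map is injective. If $\wt A_j$ are the coefficients of $\wt P$, then $\sum_j\wt A_j\wt v_{k+j}$ is the first block of $T_h(\wt P)\Psi[S^kv]$, which is zero. Hence $v\mapsto\wt v$ embeds $\KK_i(P_a,\mu_a)$ in $\KK_i(\wt P,\mu_a)$ for each $i\leq\ell_a$, and (\ref{eq:inherit}) follows from (\ref{eq:dimK}).

For $\mu_a=\infty$ we have $\beta[Sv]=\alpha[v]$. The same argument applies with $\wt v_k=(\Psi[S^kv])_h$ and with the last block of $T_h(\wt P)\Psi[S^kv]$.
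\end{proof}

\begin{remark}
If $N\leq d$, increase one of the $\ell_a$ until $N=d+1$. The theorem then applies with $L=1$, so the joint backward error is $O(\varepsilon)$.
\end{remark}

\begin{remark}
With all $\ell_a=1$, the theorem passes from local to global backward errors. If $p>d$ distinct numbers are eigenvalues of $p$ different polynomials within $\varepsilon$ of $P$, then they are eigenvalues of one polynomial within $c(\kappa\varepsilon)^{1/(p-d)}$ of $P$, with at least the same geometric multiplicities.
\end{remark}

\section{Optimality of the bounds}\label{s:sharp}

We now show that neither exponent in Theorem \ref{thm:main} can be improved, for any choice of the grade, the points and the numbers of steps.

\begin{theorem}\label{thm:sharp}
Fix $d$, the points $\mu_a$ and the numbers $\ell_a$ as in \S\ref{s:main}, with $p\geq2$ and $L\geq1$. There are constants $c_1,c_2>0$, depending only on these data, with the following property. For all $0<t\leq1$ and $0<\varepsilon\leq t^L$ there are $(L+1)\times(L+1)$ polynomials $P,P_1,\ldots,P_p$ of grade $d$ such that
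\[
\|P\|=1,\qquad c_1t\leq\delta(P)\leq c_2t,\qquad\|P_a-P\|\leq c_2\varepsilon,
\]
and every $\wt P$ of grade $d$ that satisfies (\ref{eq:inherit}) has $\|\wt P-P\|\geq c_1\varepsilon/t^{L-1}$.
\end{theorem}

This matches Theorem \ref{thm:main}(ii) for the whole range $\varepsilon\leq t^L$. The choice $\varepsilon=t^L$ gives $\|\wt P-P\|\geq c_1\varepsilon^{1/L}$, which matches part (i).

\begin{proof}
Throughout the proof, the constants in $O(\cdot)$ depend only on the fixed data. Put $n=L+1$. Since $N-2\geq d-1$, we can write $\ell_a=f_a+k_a$ with nonnegative integers such that
\[
\sum_af_a=d-1,\qquad\sum_ak_a=n,\qquad k_1,k_2\geq1 .
\]
Choose $\xi\in\C$ different from all $\mu_a$. We use the variable $z=1/(\xi-\lambda)$, in which the points become distinct finite numbers $z_a$, with $z_a=0$ if $\mu_a=\infty$. Let $q(z)=\prod_a(z-z_a)^{k_a}$.

\emph{An interpolation polynomial.} The function $1/q$ has a nonzero residue at some pole $z_b$. Otherwise it would have a rational primitive with a zero of order $n-1$ at infinity. That primitive would have at most $n-2$ poles, counted with multiplicity, because $q$ has at least two distinct zeros; this is impossible. Multiply the principal part of $1/q$ at $z_b$ by $q$, and divide by the residue. The result is a monic polynomial $u$ of degree $n-1=L$ such that
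\begin{equation}\label{eq:u}
u(z)\equiv\gamma_a\bmod(z-z_a)^{k_a},\qquad a=1,\ldots,p,
\end{equation}
for certain constants $\gamma_a$, where $\gamma_a=0$ for $a\neq b$.

\emph{The polynomials.} Let $X$ be the companion matrix, with ones on the superdiagonal and the coefficients in the last row, of the monic polynomial $t^nq(y/t)+\varepsilon u(y/t)$ in $y$. The coefficients are $O(1)$ because $\varepsilon\leq t^L$ and $t\leq1$, and the constant term is $O(t)$. Put $R(\lambda)=t\Id-(\xi-\lambda)X$. Then
\[
\varphi(z)\equiv\det(zR(\lambda))=\det(tz\Id-X)=t^nq(z)+\varepsilon u(z).
\]
Define $R_a$ in the same way, after subtracting $\varepsilon\gamma_a$ from the constant term. Then $\|R_a-R\|=O(\varepsilon)$, and by (\ref{eq:u}) the polynomial $\det(zR_a)=\varphi-\varepsilon\gamma_a$ is divisible by $(z-z_a)^{k_a}$.

For any $n\times n$ pencil $\wt R=Y-(\xi-\lambda)\wt X$ we have
\begin{equation}\label{eq:mult}
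\nu_{k_a}(\wt R,\mu_a)\geq k_a\quad\Longleftrightarrow\quad(z-z_a)^{k_a}\ \text{ divides }\ \det(zY-\wt X).
\end{equation}
For regular $\wt R$ this follows from (\ref{eq:weyr}), and for singular $\wt R$ both statements are true.

Let $\pi(\lambda)=\prod_{\mu_a\neq\infty}(\lambda-\mu_a)^{f_a}$, regarded as a polynomial of grade $d-1$. Put $P=\pi R$ and $P_a=\pi R_a$. Multiplication by $\pi$ changes the norm of a pencil by a factor that is bounded above and below. So $\|P_a-P\|=O(\varepsilon)$, and $\|P\|$ is bounded above and away from zero. Dividing all polynomials by $\|P\|$ will therefore affect only the constants. From $P(\xi)=\pi(\xi)t\Id$ and (\ref{eq:eval}), $\delta(P)$ is at least a constant multiple of $t$. The first column of $P$ has norm $O(t)$, so $\delta(P)=O(t)$.

\emph{The lower bound.} Let $\wt P$ satisfy (\ref{eq:inherit}). Since $\nu_{f_a}(P_a,\mu_a)=nf_a$, the polynomial $\wt P$ vanishes to order $f_a$ at each $\mu_a$. Thus $\wt P=\pi\wt R$ for a pencil $\wt R=Y-(\xi-\lambda)\wt X$, and
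\[
\Delta\equiv\max\{\|Y-t\Id\|_2,\ \|\wt X-X\|_2\}=O(\|\wt P-P\|).
\]
We have $\nu_{\ell_a}(\pi\wt R,\mu_a)=nf_a+\nu_{k_a}(\wt R,\mu_a)$, and likewise for $R_a$. By (\ref{eq:inherit}) and (\ref{eq:mult}), $q$ divides $\psi(z)=\det(zY-\wt X)$. As $\deg\psi\leq n$, it follows that $\psi$ is a scalar multiple of $q$. Denoting coefficients by subscripts, we obtain
\begin{equation}\label{eq:functional}
\psi_{n-1}-q_{n-1}\psi_n=0,\qquad\text{whereas}\qquad\varphi_{n-1}-q_{n-1}\varphi_n=\varepsilon .
\end{equation}
If $\Delta>t$, then $\Delta>\varepsilon/t^{L-1}$ and we are done. So let $\Delta\leq t$. Here $\psi_n=\det Y$ and $\psi_{n-1}=-\tr(\adj(Y)\wt X)$, and
\[
\det Y=t^n+O(t^{n-1}\Delta),\qquad\adj(Y)=t^{n-1}\Id+O(t^{n-2}\Delta).
\]
Hence $\psi_n-\varphi_n$ and $\psi_{n-1}-\varphi_{n-1}$ are both $O(t^{n-2}\Delta)$. Now (\ref{eq:functional}) gives $\varepsilon=O(t^{L-1}\Delta)$, which proves the theorem.
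\end{proof}

\section{Consequences for the quadratic problem}\label{s:qep}

\subsection{When can the ranks be forwarded?}
Let $\|Q\|=1$, and let the decisions at zero and at infinity each have backward error at most $\varepsilon$. Here $d=2$ and $\kappa=\sqrt2$, and there are three cases.

\paragraph{1. At most three steps in total.} The decisions can always be combined with backward error $O(\varepsilon)$. This covers \texttt{quadeig}, and also two steps at one end with one step at the other.

\paragraph{2. Two steps at each end.} This is the information that \texttt{KVADeig} gathers before the deflation starts. Now $L=2$ and $c=270$. For regular $Q$, the joint backward error is at most
\[
\min\Bigl\{322\sqrt\varepsilon,\ \ \frac{382\,\varepsilon}{\sigma_{\min}(K,\ C/\sqrt2,\ M)}\Bigr\}.
\]
Thus a single $n\times3n$ singular value computation bounds the amplification of the error. By Theorem \ref{thm:sharp}, the order $\sqrt\varepsilon$ is attained for $n=3$.

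\paragraph{3. A longer staircase at zero.} When $\ell_0$ steps at zero precede two forwarded steps at infinity, we have $L=\ell_0$. Each additional step multiplies the worst case amplification by a factor of order $1/\delta(Q)$, up to constants that depend on $\ell_0$.

\medskip
The lower bounds apply to every algorithm that returns the combined structure. The upper bounds assert that a suitable nearby problem exists, and \S\ref{s:toeplitz} constructs it. They do not assert that the truncations forced in \texttt{KVADeig} are that small. An implementation should therefore compare each discarded block with the tolerance, also in the steps whose sizes have been forwarded.

\subsection{A case study example}\label{ss:case}
We verify the statements in Example \ref{ex:main}. They concern the procedure described in \cite[\S6.1]{DSG}, in exact arithmetic and without the optional parameter scaling, with ranks determined from singular values. We have not run the software of \cite{DSG}. All nonzero entries in (\ref{eq:example}) are $\pm1$, so the logarithmic balancing of \cite[\S4.2]{DSG} leaves the coefficients unchanged.

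\begin{proposition}
Let $Q$ be given by (\ref{eq:example}), and let singular values below a threshold $\tau$ be treated as zero, where $2^{-58}<\tau<1/2$. Then the procedure returns $122$ zero and two infinite eigenvalues. On the other hand, every quadratic $\wt Q$ with $\|\wt Q-Q\|\leq9\cdot10^{-5}\|Q\|$ is regular and has an eigenvalue within $10^{-2}$ of each of $1$ and $-1$.
\end{proposition}

\begin{proof}
Put $r=60$, and let $Z$ be the nilpotent Jordan block of order $r$. Then
\[
U=Z(\Id-Z)^{-1},\qquad\Id-U=(\Id-2Z)(\Id-Z)^{-1}.
\]
Both $Z$ and $\Id-2Z$ have $r-1$ singular values that are at least one, and $\|\Id-Z\|_2\leq2$. So $U$ and $\Id-U$ each have $r-1$ singular values that are at least $1/2$. The vector $x=(2^{r-2},\ldots,4,2,1,1)^T$ satisfies $(\Id-U)x=e_r$, whence $\sigma_{\min}(\Id-U)\leq2^{-58}$. Thus $K=\diag(U,0,-1)$ has nullity two, and $M$ has numerical nullity one. Since $C=\mathbf 0$, the second step at each end has the same size as the first. Four zero and two infinite eigenvalues are detected. This is case 3.3 of \cite[\S6.1]{DSG}, and the problem is not reversed.

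The staircase at zero is applied to the linearization $A-\lambda B$ with $A=\left(\begin{smallmatrix}\mathbf 0&-\Id\\ K&\mathbf 0\end{smallmatrix}\right)$, whose nonzero singular values are at least $1/2$. Up to unitary changes of bases, it acts separately on the linearizations of the three diagonal blocks of $Q$. The third block has no zero eigenvalue. Each of the first two has only the eigenvalue zero, with a single Jordan block, so its active matrix has nullity one until it is exhausted.

Suppose that such an active matrix has order $k$, and that its $k-1$ nonzero singular values are at least $1/2$. One step consists of unitary transformations and the removal of a zero row and of one column. By interlacing, the new active matrix has $k-2$ singular values that are at least $1/2$, and these are all its nonzero ones. Hence every rank decision at zero is exact, and $2r+2=122$ zeros are removed. The two forwarded steps at infinity then exhaust the remaining $2\times2$ pencil.

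For the last statement, consider the two ovals $|\lambda^2-1|=1/(r+1)$. They enclose $1$ and $-1$, respectively, and lie within $10^{-2}$ of these points. Since $\|U\|_2\leq r-1$, on the ovals we have
\[
\sigma_{\min}\bigl(\lambda^2\Id+(1-\lambda^2)U\bigr)\geq1-r|\lambda^2-1|=\frac1{r+1},
\]
and so $\sigma_{\min}(Q(\lambda))\geq1/(r+1)$. By (\ref{eq:eval}), on the ovals $\|\wt Q(\lambda)-Q(\lambda)\|_2\leq\frac{2r+3}{r+1}\|\wt Q-Q\|$. If $\|\wt Q-Q\|<1/(2r+3)=1/123$, every quadratic on the segment from $Q$ to $\wt Q$ is therefore invertible on the ovals. By the argument principle, $\wt Q$ has exactly one eigenvalue inside each oval. Finally, $\|Q\|\leq(59^2+60^2)^{1/2}<85$, and $85\cdot9\cdot10^{-5}<1/123$.
\end{proof}

The mechanism is double counting. The first diagonal block of $Q$ has all its $120$ eigenvalues at zero, and a tiny perturbation sends two of those same eigenvalues to infinity. Both descriptions have a small backward error, but no nearby quadratic fits both.

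\section{Concluding remarks}\label{s:conclusion}

Rank decisions made at different eigenvalues of a matrix polynomial of grade $d$ can always be combined with a bounded amplification of the backward error if there are at most $d+1$ steps in total. In the worst case, each further step costs one more power of the reciprocal distance to singularity. Without any assumption on that distance, the optimal bound for $N>d$ steps is of order $\varepsilon^{1/(N-d)}$, uniformly in the matrix dimensions.

Our results are normwise and concern complex perturbations. We have not optimized the constant $c$, nor analyzed the construction of \S\ref{s:toeplitz} in finite precision. For $d\geq2$, the examples in Theorem \ref{thm:sharp} have several Jordan blocks at one eigenvalue. If only algebraic multiplicities are to be combined, the upper bounds remain valid with the multiplicities as the $\ell_a$. They are optimal for pencils, by (\ref{eq:mult}) and the same examples, but we do not know the optimal exponent of that variant for $d\geq2$.

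\end{document}
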